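# How flat can the spectrum of a function of halfspaces be?

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that every Boolean function of $k$ halfspaces on $\{-1,1\}^n$, with arbitrary weights and an arbitrary combining function, has a Fourier coefficient of magnitude $n^{-O(k\log^2k)}$. The previous best bound was $n^{-O(k^2)}$. The XOR of $k$ majorities shows that our exponent is optimal up to the logarithmic factors. For fixed $k$ we find the exact order, $n^{-k/2}$.

We also show that computing a bent function takes $\Omega(n/\log^3n)$ halfspaces. This improves the $\Omega(\sqrt n)$ bound of Klivans and Sherstov and nearly matches the upper bound of $n/2$. For majorities we obtain the tight answer $\Theta(n)$. The source of these bounds is a geometric theorem: however the hypercube is cut by $k$ hyperplanes, one of the pieces induces a subgraph whose largest eigenvalue is at least $n-O(k\log^3k)$.

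**Keywords** Functions of halfspaces · Bent functions · Fourier analysis · Hyperplane arrangements · Dirichlet eigenvalues

## 1 Introduction

A *function of $k$ halfspaces* has the form $f=g(h_1,\dots,h_k)$, where the $h_i$ are halfspaces on $\{-1,1\}^n$ and $g$ is any Boolean function. Write $\mathbf L_\infty(f)$ for the largest magnitude of a Fourier coefficient of $f$. This quantity measures how well a single parity predicts $f$, and its reciprocal bounds the length of polynomial threshold functions (PTFs) for $f$ from below (Bruck 1990). It is always at least $2^{-n/2}$, and the functions attaining equality are called *bent*.

In their study of weak learning, Klivans and Sherstov (2007, Sect. 5) make two observations about such functions. The first concerns the XOR of $k\le n/4$ majorities on disjoint blocks of equal odd size. For the largest such blocks,

$$\mathbf L_\infty(f)\le(2k/n)^{k/2}.\tag{1.1}$$

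The second is that a bent function needs $\Omega(\sqrt n)$ halfspaces, because it changes value along half of the edges of the cube. They ask whether this improves when $g=\mathrm{AND}$, and the sensitivity bound of Kane (2014) now gives $2^{\Omega(n)}$ in that case.

We ask a question that lies between the two observations: *is the XOR of majorities essentially the flattest function of $k$ halfspaces?* If so, the bound for bent functions should be nearly linear for every $g$.

Existing methods do not decide this. Noise sensitivity places half of the Fourier weight of $f$ in degree $O(k^2)$ (Klivans et al. 2004). This gives $\mathbf L_\infty(f)\ge n^{-O(k^2)}$, which says nothing once $k\ge\sqrt n$. For majorities, the rational approximation method of Beigel et al. (1995) yields a PTF of degree $O(k\log k\log n)$, and hence a bound of $\Omega(n/\log^2n)$ for bent functions. That route is closed for general weights, where an intersection of two halfspaces can require PTF degree $\Omega(n)$ (Sherstov 2013). Results of Esfandiari and Hajiaghayi (2026) give correlation $n^{-O(k)}$ with some complex exponential $e^{i\langle\theta,x\rangle}$. However, the complete quadratic function is bent and is a linear combination of two such exponentials.

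There has also been much progress on the number of hyperplanes needed to slice *all* edges of the cube. The $\Omega(\sqrt n)$ bound of O'Neil (1971) was improved by Yehuda and Yehudayoff (2021), Klein (2022), and Sauermann and Xu (2025). Xie (2026) reached $n^{1-o(1)}$, finding a vertex at which almost all edges are unsliced, and Wang and Zhang (2026) reached $\Omega(n/\log n)$. These theorems do not constrain bent functions. Half of the edges can be sliced with $O(\sqrt n)$ hyperplanes, and the bent function inner product mod 2 is constant on a vertex and all its neighbors.

### 1.1 Our results

We answer the question affirmatively. Logarithms are to base 2.

**Theorem 1.1** *Let $f$ be a function of $k$ halfspaces on $\{-1,1\}^n$, where $2\le k\le n$. Then:*

(a) $\mathbf L_\infty(f)\ge n^{-O(k\log^2k)}$;

(b) $\sum_{|S|\le d}\hat f(S)^2\ge2^{-d}$ *for some* $d=O(k\log^3k)$;

(c) *if the halfspaces are majorities and $k\le n/32$, then* $\mathbf L_\infty(f)\ge\frac14(2k/n)^{16k}$.

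By (1.1), the exponent in (a) is optimal up to $O(\log^2k)$, and the exponent in (c) is optimal up to a constant. Part (b) does not involve $n$. It shows that $f$ cannot be orthogonal to all polynomials of degree $O(k\log^3k)$, where the earlier bound was $O(k^2)$. Parity on $k$ bits shows that degree $k$ is necessary.

A halfspace has *ratio* $W$ if its nonzero weights are within a factor $W$ of one another in magnitude. Majorities have ratio 1.

**Theorem 1.2** *If a function of $k$ halfspaces on $n>32$ variables is bent, then $k=\Omega(n/\log^3n)$. If the halfspaces have ratio $W$, then $k>n/(256\lceil\log2W\rceil)$.*

Inner product mod 2 is a function of $n/2$ halfspaces, and every function is a function of the $n$ majorities $x_1,\dots,x_n$. Thus the least number of halfspaces for a bent function is $\tilde\Theta(n)$, and the least number of majorities is $\Theta(n)$.

Both theorems come from our main structural result. A *cell* of $h_1,\dots,h_k$ is a nonempty set $\{x:h_1(x)=b_1,\dots,h_k(x)=b_k\}$. For a nonempty set $C$ of vertices, let $\rho(C)$ be the largest adjacency eigenvalue of the subgraph of the cube induced by $C$, and put $\lambda(C)=(n-\rho(C))/2$.

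**Theorem 1.3** *Any $k\ge2$ halfspaces on $\{-1,1\}^n$ have a cell $C$ with $\lambda(C)=O(k\log^3k)$. If they have ratio $W$, then some cell has $\lambda(C)\le4k\lceil\log2W\rceil$.*

Every cell of $x_1,\dots,x_k$ has $\lambda=k/2$, so only the logarithmic factors could be improved. We do not know whether they are needed. Removing them would prove the conjectured linear bound for edge slicing, since a cell without edges has $\lambda=n/2$. For slicing itself, Theorem 1.3 gives less than the bound of Wang and Zhang.

Finally, for fixed $k$, the XOR of majorities is extremal up to a constant factor.

**Theorem 1.4** *For every $k$ there is $c_k>0$ such that every function $f$ of $k$ halfspaces on $\{-1,1\}^n$ has $\mathbf L_\infty(f)\ge c_kn^{-k/2}$.*

### 1.2 Our techniques

A cell with small $\lambda$ carries most of the mass of the square of a low-degree polynomial. That square correlates with $f$, whatever $f$ does elsewhere. Eigenvalues of subsets of the cube are used in a related way in coding theory (Friedman and Tillich 2005; Navon and Samorodnitsky 2009).

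In Gaussian space, a good cell is found by the classical nodal domain argument. The product of the $k$ affine forms has degree $k$ and vanishes on every wall, so it can be cut into pieces, one per cell, without increasing its energy. On the cube this fails, because an edge can cross two walls while the product stays unchanged.

We therefore use a *vector-valued* product whose direction turns whenever a wall is crossed. Each factor covers a range of geometrically spaced scales, as in the rational approximation of Newman (1964). This settles the case of bounded ratio.

General weights have too many scales, and the scale that matters for one halfspace depends on the factors chosen for the others. Our main new step is a pricing argument. Any factor may be omitted at a price, and we select the product of largest norm after payment. We then rescale the omitted factors and raise the prices of the others. The number of omitted factors falls geometrically.

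Fixing variables to deal with many scales is a theme of Yehuda and Yehudayoff (2021). Repairing bad hyperplanes in stages appears in Sauermann and Xu (2025) and Xie (2026). Those arguments construct a single point, whereas ours must maintain a low-degree polynomial.

### 1.3 Organization

Section 2 relates eigenvalues to Fourier coefficients. Section 3 proves Theorem 1.3, from which Theorems 1.1 and 1.2 are derived in Sect. 4. Section 5 treats fixed $k$.

## 2 Preliminaries

We write halfspaces as $h_i=\operatorname{sign}\ell_i$, where $\ell_i(x)=w_{i0}+\sum_{j=1}^nw_{ij}x_j$ has real coefficients. The *weights* are $w_{i1},\dots,w_{in}$. After a slight shift of $w_{i0}$, we may assume that $\ell_i$ has no zeros on the cube. The point $x\oplus e_j$ is $x$ with its $j$th bit flipped. An edge is *sliced* if its endpoints lie in different cells.

### 2.1 Fourier transform

We consider functions $\Phi$ from the cube to a Euclidean space with norm $|\cdot|$. Each has an expansion $\Phi=\sum_S\hat\Phi(S)\chi_S$ in the parities $\chi_S$. Put $\|\Phi\|_p=(\mathbf E|\Phi|^p)^{1/p}$ under the uniform distribution, and $\|\Phi\|=\|\Phi\|_2$. The *influence* of variable $j$ is

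$$\mathbf{Inf}_j(\Phi)=\tfrac14\mathbf E|\Phi(x)-\Phi(x\oplus e_j)|^2=\sum_{S\ni j}|\hat\Phi(S)|^2 .$$

We say that $\Phi$ has *degree at most $d$ outside $H\subseteq[n]$* if every assignment to the variables in $H$ leaves a polynomial of degree at most $d$. In that case the triangle inequality and Parseval's identity give

$$\sum_{j\notin H}\mathbf{Inf}_j(|\Phi|)\le\sum_{j\notin H}\mathbf{Inf}_j(\Phi)\le d\|\Phi\|^2.\tag{2.1}$$

**Theorem 2.1** (Hypercontractivity; see O'Donnell 2014, Chap. 9) *A real polynomial $q$ of degree at most $d$ on the cube satisfies $\|q\|_p\le(p-1)^{d/2}\|q\|$ for all $p\ge2$.*

If $\Phi$ has degree at most $d$ and components $\Phi_a$, it follows that

$$\|\Phi\|_4^2=\Big\|\sum_a\Phi_a^2\Big\|\le\sum_a\|\Phi_a\|_4^2\le3^d\|\Phi\|^2.\tag{2.2}$$

For an assignment $a$ to the variables in $H$, we write $f|_a$ and $C|_a$ for the restrictions of a function $f$ and a set $C$ to the remaining cube. Each Fourier coefficient of $f|_a$ is a signed sum of $2^{|H|}$ coefficients of $f$. Hence

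$$\mathbf L_\infty(f)\ge2^{-|H|}\,\mathbf L_\infty(f|_a).\tag{2.3}$$

### 2.2 Eigenvalues of subsets

If $A$ is the adjacency operator of the cube, then $\sum_j\mathbf{Inf}_j(q)=(n\|q\|^2-\mathbf E[q\cdot Aq])/2$ for real $q$. Therefore

$$\lambda(C)=\min\Big\{\sum_j\mathbf{Inf}_j(q):\ \|q\|=1,\ q=0\text{ outside }C\Big\}.$$

**Proposition 2.2** *Let $f:\{-1,1\}^n\to\{-1,1\}$ be constant on a set $C$ with $\lambda(C)\le\lambda$, where $\lambda>0$. Then*

$$\sum_{|S|\le8\lambda}\hat f(S)^2\ge\tfrac1{16}\,3^{-8\lambda}.$$

*If moreover $\lambda\le n/8$, then $\mathbf L_\infty(f)\ge\frac14\big(\frac{\lambda}{2n}\big)^{4\lambda}$.*

*Proof* Assume that $f=1$ on $C$. Let $q$ attain the minimum above, and let $p$ be its part of degree at most $d=\lfloor4\lambda\rfloor$. Then $\|q-p\|^2\le\lambda/(d+1)\le1/4$, and so $\|p\|^2\ge3/4$. Since $q$ vanishes outside $C$,

$$\mathbf E[fp^2]\ge\|p\|^2-2\|q-p\|^2\ge1/4 .$$

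The polynomial $p^2$ has degree at most $2d$, and $\|p^2\|\le3^d$ by (2.2). The first claim follows by Cauchy–Schwarz. For the second, note that there are at most $(en/(8\lambda))^{8\lambda}$ sets of size at most $8\lambda$, and that $8/(3e)>1/2$. □

## 3 Eigenvalue bounds for cells

Fix halfspaces $h_1,\dots,h_k$. We say that two vectors $v,v'$ are *separated* if $|\langle v,v'\rangle|\le\frac34|v||v'|$. Inner products and norms multiply under tensor products. Thus two tensor products are separated as soon as one pair of corresponding factors is.

**Lemma 3.1** *Let $\Phi\not\equiv0$ have degree at most $d$ outside $H$. Call $(x,j)$ bad if the edge $\{x,x\oplus e_j\}$ is sliced and the values of $\Phi$ at its endpoints are not separated. Suppose that*

$$\sum_{j\notin H}\mathbf E\big[\,|\Phi(x)|^2\,\mathbf 1[(x,j)\text{ is bad}]\,\big]\le\beta\|\Phi\|^2 .$$

*Then there are a cell $C$ and an assignment $a$ to $H$ such that $C|_a$ is nonempty and $\lambda(C|_a)\le4d+\beta$.*

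*Proof* Put $u=|\Phi|$ and $u_C=u\mathbf 1_C$. For an edge $\{x,y\}$, consider $\sum_C(u_C(x)-u_C(y))^2$. If the edge is unsliced, this sum is $(u(x)-u(y))^2\le|\Phi(x)-\Phi(y)|^2$. If it is sliced, the sum is $u(x)^2+u(y)^2$. For a sliced edge that is not bad,

$$|\Phi(x)-\Phi(y)|^2\ge u(x)^2+u(y)^2-\tfrac32u(x)u(y)\ge\tfrac14\big(u(x)^2+u(y)^2\big).$$

Summing over the edges in directions outside $H$ and using (2.1), we obtain

$$\sum_C\sum_{j\notin H}\mathbf{Inf}_j(u_C)\le(4d+\beta)\|\Phi\|^2=(4d+\beta)\sum_C\|u_C\|^2.$$

Both sides split into terms indexed by pairs $(C,a)$. Hence some nonzero $u_C|_a$ has total influence at most $(4d+\beta)\|u_C|_a\|^2$. □

### 3.1 Bounded ratio: an $O(k\log W)$ bound

For an integer $m\ge1$, define a polynomial curve of degree $m$ in $(\mathbb R^2)^{\otimes m}$ by

$$\psi_m(t)=(t,2^{-1})\otimes(t,2^{-2})\otimes\dots\otimes(t,2^{-m}).$$

**Lemma 3.2** *If $a<0<b$ and $2^{-m}\le\max\{|a|,b\}\le1$, then $\psi_m(a)$ and $\psi_m(b)$ are separated.*

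*Proof* Choose $r\in[m]$ with $2^{-r}\le\max\{|a|,b\}\le2^{1-r}$. The angle between $(a,2^{-r})$ and $(b,2^{-r})$ is $\arctan(2^r|a|)+\arctan(2^rb)$, which lies between $\pi/4$ and $2\arctan2$. Its cosine is therefore in $[-3/5,1/\sqrt2]$. □

**Theorem 3.3** *Any $k$ halfspaces of ratio $W$ have a cell with $\lambda(C)\le4k\lceil\log2W\rceil$.*

*Proof* Discard constant forms and scale the others so that $\max_{j\ge1}|w_{ij}|=1/2$. Put $m=\lceil\log2W\rceil$ and $\Phi=\bigotimes_i\psi_m(\ell_i)$. If $\ell_i$ changes sign on an edge $\{x,y\}$ in direction $j$, then

$$|\ell_i(x)|+|\ell_i(y)|=2|w_{ij}|\in[1/W,1].$$

By Lemma 3.2 there are no bad pairs. Apply Lemma 3.1 with $H=\emptyset$, $d=km$ and $\beta=0$. □

### 3.2 Arbitrary weights: an $O(k\log^3k)$ bound

Let $k\ge2$, and set

$$m=\lceil c_0\log^2k\rceil,\qquad D=k(m+1),\qquad B=8(m+1)\log D,\qquad T=\lceil64\ln2k\rceil .$$

We take the absolute constant $c_0$ large enough that

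$$D\ge512,\qquad(m+1)\log D\ge20,\qquad m^2\ge2B(T+1)+\log k.\tag{3.1}$$

This is possible because the last right-hand side is $O(m\cdot\log c_0\cdot\log^2k)$.

Our factors will be copies of the curve $t\psi_m(t)$, which has degree $m+1$. Its norm

$$N(t)=|t|\prod_{r=1}^m(t^2+4^{-r})^{1/2}$$

satisfies

$$|t|^{m+1}\le N(t)\le\max\{1,|2t|\}^{m+1}\quad\text{for all }t,\tag{3.2}$$

$$N(t)^2\le t^2\prod_{r=1}^m(2\cdot4^{-r})=t^2\,2^{-m^2}\quad\text{for }|t|\le2^{-m}.\tag{3.3}$$

The forms are rescaled as follows. For $H\subseteq[n]$, put

$$c_i^H(x)=w_{i0}+\sum_{j\in H}w_{ij}x_j,\qquad\sigma_i^H=\Big(\sum_{j\in[n]\setminus H}w_{ij}^2\Big)^{1/2},\qquad t_i^H=\frac{\ell_i}{2\,(|c_i^H|+4D\sigma_i^H)}.$$

The denominator is positive because $\ell_i$ has no zeros, and it depends only on the variables in $H$. So $t_i^H$ has the same sign as $\ell_i$. Once the variables in $H$, or in any larger set, are fixed, $t_i^H$ is an affine function whose weight vector has Euclidean norm at most $1/2$.

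We also put $z_i^H=(\ell_i-c_i^H)/(4D\sigma_i^H)$, with $z_i^H=0$ when $\sigma_i^H=0$. Then

$$|2t_i^H|\le\max\{1,|z_i^H|\}.\tag{3.4}$$

The next lemma says that rescaled factors can barely increase the norm of a polynomial.

**Lemma 3.4** *Let $u=|\Phi|$, where $\Phi$ has degree at most $D$ outside $H$. Then for all $i\in[k]$ and $J\subseteq[k]$,*

$$\mathbf E\big[u^2|z_i^H|^{3D}\big]\le(3/8)^D\|u\|^2\qquad\text{and}\qquad\Big\|u\prod_{i\in J}N(t_i^H)\Big\|\le2\|u\|.$$

*Proof* It suffices to prove both inequalities after fixing the variables in $H$. Theorem 2.1 gives $\|z_i^H\|_{6D}\le\sqrt{6D}/(4D)\le1/2$. By Cauchy–Schwarz and (2.2),

$$\mathbf E\big[u^2|z_i^H|^{3D}\big]\le\|u\|_4^2\,\|z_i^H\|_{6D}^{3D}\le3^D8^{-D}\|u\|^2.$$

By (3.2) and (3.4), we have $\prod_{i\in J}N(t_i^H)^2\le1+\sum_{i\in J}|z_i^H|^{3D}$. The second claim follows because $k(3/8)^D\le1$. □

In the other direction, a rescaled form is often not too small, provided that $H$ contains the influential variables.

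**Lemma 3.5** *Let $u\not\equiv0$ be as in Lemma 3.4, and suppose that $\mathbf{Inf}_j(u)\le\|u\|^2/200$ for all $j\notin H$. Let $\mu$ be the distribution proportional to $u^2$. Then for every $i$,*

$$\Pr_{\mu}\big[\,|t_i^H|\ge D^{-3}\big]\ge1/16 .$$

*Proof* Normalize $\|u\|=1$, and drop the indices $i$ and $H$ from $\ell,w,c,\sigma,t,z$. If $\sigma=0$, then $|t|=1/2$ everywhere, so assume $\sigma>0$.

By (2.1), the influences outside $H$ sum to at most $D$. Group these variables greedily into blocks, closing a block when its total influence reaches $1/200$. There are at most $201D$ blocks, each of total influence at most $1/100$. One of them, $K$, satisfies

$$\sigma_K^2:=\sum_{j\in K}w_j^2\ge\frac{\sigma^2}{201D}.$$

Let $\bar u$ be the average of $u$ over the variables in $K$. Then

$$\|u-\bar u\|^2=\sum_{S\cap K\ne\emptyset}\hat u(S)^2\le0.01,\qquad\|\bar u\|^2\ge0.99 .$$

Let $E$ be the event $|\ell|\ge\sigma_K/2$. For any fixing of the variables outside $K$, we have $\mathbf E\ell^2\ge\sigma_K^2$ and $\mathbf E\ell^4\le3(\mathbf E\ell^2)^2$. By the Paley–Zygmund inequality, $E$ has conditional probability at least $3/16$ under the uniform distribution. Since $\bar u$ does not depend on the variables in $K$,

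$$\sqrt{\mu(E)}=\|u\mathbf 1_E\|\ge\|\bar u\mathbf 1_E\|-0.1\ge\sqrt{0.99\cdot3/16}-0.1>0.33 .$$

Lemma 3.4 gives $\Pr_\mu[|z|>1]\le(3/8)^D<0.01$. So with $\mu$-probability at least $1/16$, both $E$ and $|z|\le1$ hold. In that case $\sigma\le29\sqrt D\,|\ell|$ and $|c|\le|\ell|+4D\sigma$, whence

$$2(|c|+4D\sigma)\le2|\ell|+16D\sigma\le466D^{3/2}|\ell|\le D^3|\ell|.\qquad\square$$

We now introduce the prices.

**Definition 3.6** (State) A *state* consists of a set $H\subseteq[n]$ and, for each $i\in[k]$, a positive integer *price* $p_i$ and a function $t_i=t_i^{H_i}$ with $H_i\subseteq H$. For $J\subseteq[k]$, put

$$p(J)=\sum_{i\in J}p_i,\qquad u_J=\prod_{i\notin J}N(t_i),\qquad Z(J)=2^{-Bp(J)}\|u_J\|.$$

A set $I\subseteq[k]$ is *optimal* for the state if it maximizes $Z$.

Each $u_J$ is everywhere positive. It is the pointwise norm of $\bigotimes_{i\notin J}t_i\psi_m(t_i)$, which has degree at most $D$ outside $H$ and outside every larger set.

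**Lemma 3.7** *Let $I\neq\emptyset$ be optimal for a state $(H,p,t)$. Then there is a state $(H',p',t')$ with $|H'|\le|H|+200D$ and $p_i'\le p_i+1$ for all $i$, in which every optimal set has size at most $\frac{63}{64}|I|$.*

*Proof* Obtain $H'$ by adding to $H$ every $j$ with $\mathbf{Inf}_j(u_I)>\|u_I\|^2/200$. By (2.1), this adds at most $200D$ variables. Define

$$(t_i',p_i')=\begin{cases}(t_i^{H'},\,1)&\text{if }i\in I,\\(t_i,\,p_i+1)&\text{if }i\notin I.\end{cases}$$

Primed symbols refer to the new state.

We first show that every large set has small value. Let $J\subseteq[k]$. Since

$$u'_J=u_{I\cup J}\prod_{i\in I\setminus J}N(t_i^{H'}),$$

Lemma 3.4 and the optimality of $I$ give

$$\|u_J'\|\le2\|u_{I\cup J}\|\le2\cdot2^{Bp(J\setminus I)}\|u_I\|.$$

Moreover, $p'(J)=p(J\setminus I)+|J|$. Therefore

$$Z'(J)\le2^{1-B|J|}\|u_I\|.\tag{3.5}$$

Next we find a proper subset of $I$ with large value. Draw $x$ with probability proportional to $u_I(x)^2$, and let

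$$G(x)=\{i\in I:|t_i'(x)|\ge D^{-3}\}.$$

Lemma 3.5, applied with $H'$, gives $\mathbf E|G(x)|\ge|I|/16$. Hence $|G(x)|\ge|I|/32$ with probability at least $1/32$. It follows that some fixed $G\subseteq I$ with $|G|\ge|I|/32$ satisfies

$$\Pr[G(x)=G]\ge2^{-5-|I|}\ge2^{-37|G|}.$$

We have $u'_{I\setminus G}=u_I\prod_{i\in G}N(t_i')$. Restricting to the event $G(x)=G$ and using (3.2), we obtain

$$Z'(I\setminus G)\ge2^{-B(|I|-|G|)}\cdot2^{-19|G|}\,D^{-3(m+1)|G|}\,\|u_I\|.\tag{3.6}$$

Now let $I'$ be optimal for the new state. Comparing (3.5) for $J=I'$ with (3.6), and using $|G|\ge1$ and (3.1), we find

$$B|I'|\le B(|I|-|G|)+|G|\big(20+3(m+1)\log D\big)\le B|I|-\tfrac12B|G|.$$

Thus $|I'|\le|I|-|I|/64$. □

**Theorem 3.8** *For any $k\ge2$ halfspaces there are a set $H$ of $O(k\log^3k)$ variables, an assignment $a$ to $H$, and a cell $C$ such that $C|_a$ is nonempty and $\lambda(C|_a)=O(k\log^2k)$.*

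*Proof* Start with $H=\emptyset$, $t_i=t_i^\emptyset$ and $p_i=1$, and apply Lemma 3.7 until the empty set is optimal. This takes at most $T$ steps, since $k(63/64)^T<1$. The final state has $|H|\le200DT$ and $p_i\le T+1$ for all $i$. The inequality $Z(\{i\})\le Z(\emptyset)$ then gives

$$\|u_{\{i\}}\|\le2^{B(T+1)}\|u_\emptyset\|\qquad\text{for all }i.\tag{3.7}$$

Let $\Phi=\bigotimes_{i=1}^kt_i\psi_m(t_i)$, so that $|\Phi|=u_\emptyset$. For $j\notin H$, put $\delta_{ij}(x)=|t_i(x)-t_i(x\oplus e_j)|$. The bound on the weight vector of $t_i$ gives $\sum_{j\notin H}\delta_{ij}(x)^2\le1$ for every $x$.

Suppose that $(x,j)$ is bad, where $j\notin H$. Some $t_i$ changes sign on this edge, so both of its values there have magnitude at most $\delta_{ij}(x)\le1$. By Lemma 3.2, both magnitudes must be below $2^{-m}$. Now (3.3) gives

$$|\Phi(x)|^2\le2^{-m^2}\,\delta_{ij}(x)^2\,u_{\{i\}}(x)^2 .$$

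Summing over $i$ and $j$, and using (3.7) and (3.1),

$$\sum_{j\notin H}\mathbf E\big[\,|\Phi|^2\,\mathbf 1[(x,j)\text{ is bad}]\,\big]\le2^{-m^2}\sum_{i=1}^k\|u_{\{i\}}\|^2\le k\,2^{2B(T+1)-m^2}\|\Phi\|^2\le\|\Phi\|^2 .$$

Lemma 3.1 yields $C$ and $a$ with $\lambda(C|_a)\le4D+1$. Finally, $D=O(k\log^2k)$ and $T=O(\log k)$. □

**Theorem 1.3** (Restated from Sect. 1.1) *Any $k\ge2$ halfspaces on $\{-1,1\}^n$ have a cell $C$ with $\lambda(C)=O(k\log^3k)$. If they have ratio $W$, then some cell has $\lambda(C)\le4k\lceil\log2W\rceil$.*

*Proof* Take $H$, $a$ and $C$ from Theorem 3.8. Extend a minimizer for $C|_a$ by zero to a function $q$ on the whole cube. Each variable in $H$ has influence $\|q\|^2/2$, so $\lambda(C)\le\lambda(C|_a)+|H|/2$. This proves the first claim. The second is Theorem 3.3. □

## 4 Fourier coefficients and bent functions

A function of $h_1,\dots,h_k$ is constant on every cell. The results of Sect. 3 therefore apply regardless of the combining function.

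**Theorem 1.1** (Restated from Sect. 1.1) *Let $f$ be a function of $k$ halfspaces on $\{-1,1\}^n$, where $2\le k\le n$. Then:*

(a) $\mathbf L_\infty(f)\ge n^{-O(k\log^2k)}$;

(b) $\sum_{|S|\le d}\hat f(S)^2\ge2^{-d}$ *for some* $d=O(k\log^3k)$;

(c) *if the halfspaces are majorities and $k\le n/32$, then* $\mathbf L_\infty(f)\ge\frac14(2k/n)^{16k}$.

*Proof* For (a), take $H$, $a$ and $C$ from Theorem 3.8. By Proposition 2.2, the function $f|_a$ has Fourier weight at least $2^{-O(k\log^2k)}$ on the $n^{O(k\log^2k)}$ sets of size $O(k\log^2k)$. Thus $\mathbf L_\infty(f|_a)\ge n^{-O(k\log^2k)}$. Since $k\le n$, we also have $2^{|H|}\le n^{O(k\log^2k)}$, and (2.3) completes the argument.

Part (b) follows from Theorem 1.3 and the first claim of Proposition 2.2. Part (c) follows from Theorem 3.3 and the second claim, with $\lambda=4k$. □

**Theorem 1.2** (Restated from Sect. 1.1) *If a function of $k$ halfspaces on $n>32$ variables is bent, then $k=\Omega(n/\log^3n)$. If the halfspaces have ratio $W$, then $k>n/(256\lceil\log2W\rceil)$.*

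*Proof* Call the function $f$. If some cell had $\lambda(C)\le n/64$, Proposition 2.2 would give

$$\mathbf L_\infty(f)\ge\tfrac14\,2^{-7n/16}>2^{-n/2}.$$

So every cell has $\lambda(C)>n/64$. Both bounds now follow from Theorem 1.3. □

The proof uses only the size of the coefficients. With $n/64$ replaced by a smaller multiple of $n$, it gives $k=\Omega_\epsilon(n/\log^3n)$ for every function with $\mathbf L_\infty(f)\le2^{-\epsilon n}$.

## 5 Fixed $k$: an $\Omega(n^{-k/2})$ bound

For fixed $k$ we can afford to pass to a Gaussian limit. Write $\ell_S=\prod_{i\in S}\ell_i$ for $S\subseteq[k]$. The following lemma uses a reduction by integration by parts that is familiar from hypergeometric integrals (Aomoto and Kita 2011) and from moment problems (Lasserre and Putinar 2015).

**Lemma 5.1** *Let $\ell_1,\dots,\ell_k$ be affine functions on $\mathbb R^d$, and let $f=g(\operatorname{sign}\ell_1,\dots,\operatorname{sign}\ell_k)$ with $g$ Boolean. Under the standard Gaussian distribution, $\mathbf E[f\ell_S]\ne0$ for some $S\subseteq[k]$.*

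*Proof* Suppose not. We show by induction on the degree of a polynomial $q$ that $\mathbf E[f\ell_Sq]=0$ for all $S$. The base case is our assumption. For the inductive step, it suffices to treat $\langle b,y\rangle q(y)$, where $b\in\mathbb R^d$ and the claim is known up to degree $\deg q$.

Fix $S$, and write $b=\sum_{i\notin S}\alpha_i\nabla\ell_i+v$ with $v$ orthogonal to $\nabla\ell_i$ for all $i\notin S$. Then

$$\langle b,y\rangle=\sum_{i\notin S}\alpha_i\big(\ell_i(y)-\ell_i(0)\big)+\langle v,y\rangle.$$

The sum contributes multiples of $\mathbf E[f\ell_{S\cup\{i\}}q]$ and $\mathbf E[f\ell_Sq]$, which vanish.

Along any line in direction $v$, the function $f$ can jump only at a zero of $\ell_S$. Thus $f\ell_Sq$ is continuous and piecewise polynomial on the line. Gaussian integration by parts gives

$$\mathbf E[\langle v,y\rangle f\ell_Sq]=\sum_{i\in S}\langle v,\nabla\ell_i\rangle\,\mathbf E[f\ell_{S\setminus\{i\}}q]+\mathbf E[f\ell_S\,\partial_vq]=0 .$$

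This completes the induction. Taking $S=\emptyset$ shows that $f$ is orthogonal to all polynomials. These are dense in Gaussian $L^2$, which contradicts $|f|=1$. □

Call an affine form $\ell$ on the cube *$\tau$-regular* if all its weights have magnitude at most $\tau\|\ell\|$. Note that $\|\ell\|$ includes the constant term.

**Lemma 5.2** *For every $k$ there are $\tau,c>0$ with the following property. If $\ell_1,\dots,\ell_k$ are $\tau$-regular forms without zeros on $\{-1,1\}^n$, then every Boolean function $f$ of their signs has $\mathbf L_\infty(f)\ge c(n+1)^{-k/2}$.*

*Proof* Normalize $\|\ell_i\|=1$. By Hölder's inequality and Theorem 2.1, $\|\ell_S\|\le(2k)^{k/2}$. Also, $\ell_S$ has at most $(n+1)^k$ monomials. Hence

$$|\mathbf E[f\ell_S]|\le\mathbf L_\infty(f)\,(2k)^{k/2}(n+1)^{k/2}.$$

It therefore suffices to bound $\max_S|\mathbf E[f\ell_S]|$ away from zero for small $\tau$.

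If this is impossible, there is a sequence of examples along which both $\tau$ and this maximum tend to zero. Pass to a subsequence on which the combining function is fixed and the mean and covariance of $(\ell_1,\dots,\ell_k)$ converge. By the Lindeberg central limit theorem, this vector converges in distribution to a Gaussian vector, possibly degenerate.

Each coordinate of the limit has second moment 1, and so is nonzero almost surely. The variables $f\ell_S$ are bounded in $L^2$ and thus uniformly integrable. Their expectations therefore converge to the corresponding Gaussian expectations. These must all be zero, contrary to Lemma 5.1. □

It remains to make the forms regular. We do so by fixing their largest weights, in the spirit of the critical index method (Servedio 2007).

**Lemma 5.3** *For all $k$ and $\tau>0$ there is $r(k,\tau)\ge1$ such that any $k$ affine forms without zeros on the cube can be made $\tau$-regular simultaneously by fixing at most $r(k,\tau)$ variables.*

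*Proof* Let $k=1$, and scale so that $\|\ell\|=1$. While $\ell$ is not $\tau$-regular, fix a variable of largest weight so as to increase the magnitude of the constant term. The norm never decreases, so each step adds more than $\tau$ to that magnitude. After $\lceil\tau^{-2}\rceil$ steps the magnitude would be at least $1/\tau$, with all weights still at most 1. So the process has stopped by then.

For $k>1$, put $r=r(k-1,\tau)$ and $\tau'=\min\{\tau/2,1/(4r)\}$. First make $\ell_k$ $\tau'$-regular, and let $s$ be its norm at this point. Then fix at most $r$ more variables to make the other forms $\tau$-regular. Each such step moves the coefficient vector of $\ell_k$ by at most $2\tau's$. Its norm thus stays at least $s/2$, and it ends up $\tau$-regular. □

**Theorem 1.4** (Restated from Sect. 1.1) *For every $k$ there is $c_k>0$ such that every function $f$ of $k$ halfspaces on $\{-1,1\}^n$ has $\mathbf L_\infty(f)\ge c_kn^{-k/2}$.*

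*Proof* Take $\tau$ and $c$ from Lemma 5.2, and restrict $f$ as in Lemma 5.3. By (2.3), we have $\mathbf L_\infty(f)\ge2^{-r(k,\tau)}c\,(2n)^{-k/2}$. □

## References

Aomoto, K., & Kita, M. (2011). *Theory of hypergeometric functions*. Tokyo: Springer.

Beigel, R., Reingold, N., & Spielman, D. A. (1995). PP is closed under intersection. *Journal of Computer and System Sciences*, *50*(2), 191–202.

Bruck, J. (1990). Harmonic analysis of polynomial threshold functions. *SIAM Journal on Discrete Mathematics*, *3*(2), 168–177.

Esfandiari, H., & Hajiaghayi, M. (2026). Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

Friedman, J., & Tillich, J.-P. (2005). Generalized Alon–Boppana theorems and error-correcting codes. *SIAM Journal on Discrete Mathematics*, *19*(3), 700–718.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces. In *Proceedings of the 46th annual ACM symposium on theory of computing (STOC)*.

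Klein, O. (2022). Slicing all edges of an $n$-cube requires $n^{2/3}$ hyperplanes. arXiv:2212.03328.

Klivans, A., O'Donnell, R., & Servedio, R. (2004). Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, *68*(4), 808–840.

Klivans, A. R., & Sherstov, A. A. (2007). Unconditional lower bounds for learning intersections of halfspaces. *Machine Learning*, *69*, 97–114.

Lasserre, J. B., & Putinar, M. (2015). Algebraic-exponential data recovery from moments. *Discrete & Computational Geometry*, *54*, 993–1012.

Navon, M., & Samorodnitsky, A. (2009). Linear programming bounds for codes via a covering argument. *Discrete & Computational Geometry*, *41*, 199–207.

Newman, D. J. (1964). Rational approximation to $|x|$. *Michigan Mathematical Journal*, *11*, 11–14.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge: Cambridge University Press.

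O'Neil, P. (1971). Hyperplane cuts of an $n$-cube. *Discrete Mathematics*, *1*(2), 193–195.

Sauermann, L., & Xu, Z. (2025). Improved lower bound for hypercube edge slicing. arXiv:2510.16592.

Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, *16*(2), 180–209.

Sherstov, A. A. (2013). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials. *Combinatorica*, *33*(1), 73–96.

Wang & Zhang (2026). Result as reported in Sect. 1.1 of *Slicing Boolean edges by random hyperplanes and random degree-two hypersurfaces*, arXiv:2612.37914.

Xie, X. (2026). Slicing the hypercube requires $n^{1-o(1)}$ hyperplanes. arXiv:2612.14138.

Yehuda, G., & Yehudayoff, A. (2021). Slicing the hypercube is not easy. arXiv:2102.05536.
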